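# Tight Limits of Tolling for Multitype Traffic on Parallel Roads with Nonlinear Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicles with different levels of autonomy occupy different amounts of road space, so tolls that support an efficient equilibrium may also support inefficient ones. Lazar and Pedarsani showed that on parallel roads with affine latencies, fixed type-specific tolls can make an optimal routing the only equilibrium. We determine how much of this guarantee survives when the latency of each parallel road is any continuous, strictly increasing function of a positively weighted sum of its flows. For $0<\gamma\le1$, the worst equilibrium under the best fixed tolls costs at most $1/(2\gamma)$ times the optimum for $1+\gamma$ times the demand, and this factor is exact. Thus tolls always match the optimum for $3/2$ times the demand, and no smaller constant works. At equal demand, the worst-case ratio is exactly $k$ when the weights on each road differ by at most a factor $k$. For Bureau of Public Roads latencies of degree at most $\sigma$ and unrestricted weights, it is $(1/2+o(1))\,\sigma/\ln\sigma$ as $\sigma\to\infty$. The upper bounds hold for any number of roads and types. The lower bounds need only two of each.

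## I. INTRODUCTION

A platooning vehicle and a human-driven vehicle experience the same delay on a road, but they contribute to it differently. When many such vehicle types share a network, selfish routing can have several equilibria with very different costs. A planner who cannot choose among them needs tolls under which all equilibria are good.

Lazar and Pedarsani [1] obtained such tolls for parallel roads with affine latencies. They joined each vehicle type to the roads it uses, proved that this bipartite graph is acyclic for some optimal routing, and used acyclicity to make that routing the unique equilibrium. Their latencies come from the Bureau of Public Roads (BPR) model with its exponent set to $1$, whereas the customary exponent is $4$. They left other latency functions to future work.

We keep their network and their model of road space, and allow latency to be any continuous, strictly increasing function of the space occupied. Acyclicity turns out to be unavoidable: every choice of fixed tolls has an acyclic equilibrium. The limits of tolling are therefore set by the cost of making a routing acyclic.

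Our results for this model are the following.

1. For $0<\gamma\le1$, tolls guarantee $1/(2\gamma)$ times the optimal cost of $1+\gamma$ times the demand. This is tight for every such $\gamma$.
2. At equal demand, the worst-case ratio to the optimum is exactly $k$ when the space used by two types on a road differs by at most a factor $k$. For BPR latencies of degree at most $\sigma$, with no bound on $k$, it is $(1/2+o(1))\,\sigma/\ln\sigma$.
3. If each road instead has $d$ segments with their own headways, the demand multiple needed to match the optimum lies between $d+1/(d+1)$ and $d+1/2$.

The matching lower bounds use large exponents. We do not determine the exact ratio for a fixed $\sigma>1$. For $\sigma=4$ we place it between $1.15$ and $1.70$.

**Previous Work.** Tolls for several vehicle classes go back to Dafermos [2], whose optimality argument needs a convex social cost. In mixed autonomy, tolls making every equilibrium optimal are known for affine latencies, first on parallel roads [3], [1] and later on general networks [4]. Mehr and Horowitz [5] allow nonlinear BPR latencies, but require two types whose headway ratio is the same on every road. Without tolls, the two-type price of anarchy grows as $k^\sigma$, and the corresponding demand multiple is unbounded in $k$ [6]. We know of no earlier tight bounds for the best type-specific tolls on parallel roads with nonlinear latencies and road-dependent headway ratios.

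Our bounds have classical counterparts for a single type *without* tolls. There, an equilibrium costs at most $1/\gamma$ times the optimum for $1+\gamma$ times the demand [7], and the price of anarchy for degree $\sigma$ is [8]

$$\alpha(\sigma)=\bigl(1-\sigma(\sigma+1)^{-1-1/\sigma}\bigr)^{-1}\sim\sigma/\ln\sigma .$$

Our factors for optimally tolled multitype traffic are exactly half of the first and asymptotically half of the second.

Several ingredients are borrowed. The enforcing tolls are those of [1], and our perturbation argument is in the spirit of Milchtaich's generic uniqueness theorem [9]. Lemma 1 is the extreme-point argument of Lenstra, Shmoys and Tardos [10]. The rounding in Theorem 2(b) is known in fair division [11, Lemma 2.5]. Shmoys and Tardos [12] round assignments while controlling both load and cost, but their load error is an entire job, which here would be the entire demand of a type. The main new step is Lemma 2, which gives the sharp multiplicative tradeoff for breaking a cycle.

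## II. MODEL

There are $n$ parallel roads, indexed by $i$, and $m$ vehicle types, indexed by $j$. Type $j$ has nonatomic demand $\bar f^j>0$. A *routing* of $\bar f$ is an array $f=(f_i^j)\ge0$ with $\sum_i f_i^j=\bar f^j$ for every $j$. Write $\mathcal F_{\bar f}$ for the set of routings. The *count* and the *load* of road $i$ are

$$x_i(f)=\sum_j f_i^j,\qquad y_i(f)=\sum_j a_i^jf_i^j ,$$

where $a_i^j$ measures the space that type $j$ occupies on road $i$.

**Assumption 1.** All $a_i^j$ are positive, and road $i$ has latency $\ell_i(f)=\varphi_i(y_i(f))$, where $\varphi_i:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing.

BPR latencies have $\varphi_i(y)=t_i+b_iy^{\sigma_i}$, with $t_i\ge0$, $b_i>0$ and degree $\sigma_i\ge1$. The *asymmetry* of an instance is $\max_{i,j,j'}a_i^j/a_i^{j'}$. The social cost and its minimum are

$$J(f)=\sum_i x_i(f)\ell_i(f),\qquad J^*(\bar f)=\min_{f\in\mathcal F_{\bar f}}J(f).$$

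The planner knows the instance and charges type $j$ a fixed toll $\tau_i^j\in\mathbb R$ on road $i$. Tolls do not enter $J$. Our upper bounds use only nonnegative tolls.

**Definition 1.** A routing $f$ is an *equilibrium* under $\tau$ if $f_i^j>0$ implies $\ell_i(f)+\tau_i^j\le\ell_{i'}(f)+\tau_{i'}^j$ for every road $i'$.

Equilibria are the solutions of a variational inequality with a continuous map on a nonempty compact convex set. Such an inequality always has a solution [13], and its solution set is compact.

**Definition 2.** The best cost that tolls can guarantee is

$$V(\bar f)=\inf_\tau\ \max\{J(f): f\in\mathcal F_{\bar f}\text{ is an equilibrium under }\tau\}.$$

Following [1], let $G(f)$ be the bipartite graph on roads and types that has the edge $(i,j)$ when $f_i^j>0$. We call $f$ *acyclic* if $G(f)$ is a forest.

## III. TOLLING

We first identify $V$ with the cost of the best acyclic routing. We then bound the loss from turning an optimal routing into an acyclic one. Part (a) of the first theorem is [1, Theorem 2] with the affine hypothesis removed, and part (b) is its converse.

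**Theorem 1.** *Suppose each $\ell_i$ is a nonnegative continuous function of the flows on road $i$, strictly increasing in each of them.*

*(a) Every acyclic routing is the unique equilibrium under some nonnegative tolls.*

*(b) For all $\tau$ outside a finite union of hyperplanes, every equilibrium is acyclic. For every $\tau$, some equilibrium is acyclic.*

*Consequently,*

$$V(\bar f)=\min\{J(f): f\in\mathcal F_{\bar f}\text{ is acyclic}\}.\tag{1}$$

*Proof.* (a) Let $g$ be acyclic, and let $\mu$ bound all latencies on $\mathcal F_{\bar f}$. Set $\tau_i^j=\mu-\ell_i(g)$ on the edges of $G(g)$ and $\tau_i^j=2\mu+1$ elsewhere. Then $g$ is an equilibrium.

Let $f$ be any equilibrium, and put $\Delta_i=\ell_i(f)-\ell_i(g)$. An edge $(i,j)$ of $G(g)$ costs its users $\mu+\Delta_i\le2\mu$, so $G(f)\subseteq G(g)$.

Suppose $f\ne g$. Draw an arc $i\to j$ when $f_i^j<g_i^j$, and an arc $j\to i$ when $f_i^j>g_i^j$. These arcs lie in a forest, so there is a nontrivial directed path from a node with no incoming arc to a node with no outgoing arc. By conservation of flow, a type has an incoming arc if and only if it has an outgoing arc. Both ends of the path are therefore roads.

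Strict monotonicity gives $\Delta<0$ at the first road and $\Delta>0$ at the last. But at every step $i\to j\to i'$ we have $f_{i'}^j>0$, so the equilibrium condition gives $\Delta_{i'}\le\Delta_i$. This is a contradiction.

(b) Suppose an equilibrium contains a cycle in which type $j_h$ uses roads $i_h$ and $i_{h+1}$, for $h=1,\dots,r$, with $i_{r+1}=i_1$. Each type is indifferent between its two roads. Summing these equalities cancels the latencies and leaves

$$\sum_{h=1}^r\bigl(\tau_{i_h}^{j_h}-\tau_{i_{h+1}}^{j_h}\bigr)=0 .$$

Each of the finitely many possible cycles thus confines $\tau$ to a hyperplane.

For arbitrary $\tau$, take tolls outside these hyperplanes converging to $\tau$, and choose an equilibrium for each. A subsequence converges, and by continuity its limit is an equilibrium under $\tau$. The limit is acyclic, since a cycle of positive flows in the limit would appear in all late terms of the subsequence.

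The acyclic routings form a nonempty compact set, so the minimum in (1) exists. Parts (a) and (b) give the two inequalities. ∎

With nonlinear latencies there may be no acyclic optimum. We round a routing while controlling its loads and a linear cost $\sum_iw_ix_i$, where $w_i$ will later be the latency of road $i$ at the optimum. The first stage loses nothing.

**Lemma 1.** *For every routing $g$ and positive weights $w_i$, there is a routing $g'$ of the same demand such that*

$$y_i(g')\le y_i(g)\ \text{ for all } i,\qquad \sum_iw_ix_i(g')\le\sum_iw_ix_i(g),$$

*and each component of $G(g')$ contains at most one cycle.*

*Proof.* Minimize $\sum_iw_ix_i(f)$ over the polytope of routings with $y_i(f)\le y_i(g)$ for all $i$. Let $g'$ be an optimal vertex.

Suppose a component of $G(g')$ has more edges than nodes. Preserving its demands and loads imposes one linear equation per node, so some nonzero change $v$ supported on its edges preserves all of them. Then $g'\pm\varepsilon v$ both lie in the polytope for small $\varepsilon$, which is impossible at a vertex. A connected graph with no more edges than nodes has at most one cycle. ∎

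The second stage removes the remaining cycles. Either the linear cost falls while the loads rise proportionally, or both rise by controlled amounts.

**Lemma 2.** *Let $N$ be the set of roads in a component of $G(g)$ that contains a cycle $C$. Let $W(f)=\sum_{i\in N}w_ix_i(f)$, where all $w_i>0$. Fix $\gamma>0$ and $\beta\in[0,1]$. There is a routing $f$ of the same demand that agrees with $g$ off $C$, vanishes on an edge of $C$, and satisfies one of the following.*

*(i) For some $s\in[0,1]$,*

$$W(f)\le(1-s)W(g),\qquad y_i(f)\le(1+s\gamma)\,y_i(g)\quad(i\in N).$$

*(ii)*

$$W(f)\le\Bigl(1+\frac{1-\beta}{2\gamma}\Bigr)W(g),\qquad y_i(f)\le(1+\beta)\,y_i(g)\quad(i\in N).$$

*Proof.* Number the roads on $C$ as $1,\dots,r$, where $r\ge2$. Other roads will not change. Let $D$ be the space of real arrays supported on $C$ whose entries sum to zero for each type. Each of the $r$ types on $C$ has two edges in $C$, so $\dim D=r$. Define a linear map $Z:D\to\mathbb R^{r+1}$ by

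$$Z_0(v)=\frac{W(v)}{W(g)},\qquad Z_i(v)=\frac{y_i(v)}{y_i(g)}\quad(1\le i\le r).$$

Every nonzero $v\in D$ has a negative entry. Let $s(v)>0$ be the first $s$ at which $g+sv$ vanishes on an edge of $C$. We will take $f=g+s(v)v$ for a suitable $v$. Observe that

$$s(v)\le1\quad\text{whenever some coordinate of }Z(v)\text{ equals }-1.\tag{2}$$

Otherwise $g+v$ would be a routing that is positive on all of $C$. Then $W(g+v)$ and $y_1(g+v),\dots,y_r(g+v)$ would all be positive, although one of them is zero.

If some nonzero $v\in D$ has $Z(v)\le0$, it gives (i) with $s=0$. Assume there is no such $v$. Then $Z$ is injective, and its image is a hyperplane $\{u:\lambda\cdot u=0\}$ containing no nonzero nonpositive vector. A zero entry of $\lambda$, or two entries of opposite signs, would produce such a vector. We may therefore normalize so that

$$\lambda_0,\lambda_1,\dots,\lambda_r>0,\qquad \lambda_1+\dots+\lambda_r=1 .$$

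Suppose first that $\lambda_0\le\gamma$. The vector $u=(-1,\lambda_0,\dots,\lambda_0)$ lies in the hyperplane, so $u=Z(v)$ for some $v$. By (2), this $v$ gives (i) with $s=s(v)$.

Suppose instead that $\lambda_0>\gamma$. Since $r\ge2$, some road $q$ on $C$ has $\lambda_q\le1/2$. Put $u_q=-1$, put $u_i=\beta$ for the other roads on $C$, and put

$$u_0=\frac{\lambda_q-\beta(1-\lambda_q)}{\lambda_0}\le\frac{1-\beta}{2\lambda_0}\le\frac{1-\beta}{2\gamma}.$$

Again $\lambda\cdot u=0$, so $u=Z(v)$ for some $v$. By (2), this $v$ gives (ii). ∎

**Corollary 1.** *For every routing $g$, positive weights $w_i$ and $\gamma\in(0,1]$, there is an acyclic routing $f$ of the same demand with*

$$y_i(f)\le(1+\gamma)y_i(g)\ \text{ for all } i,\qquad \sum_iw_ix_i(f)\le\frac{1+\gamma}{2\gamma}\sum_iw_ix_i(g).$$

*Proof.* Apply Lemma 1. Then apply Lemma 2 with $\beta=\gamma$ to each component that has a cycle. The components share no roads or types, and no edges are added. In both cases of Lemma 2, the cost factor is at most $1+(1-\gamma)/(2\gamma)=(1+\gamma)/(2\gamma)$. This number is at least $1$, so it also covers the unchanged components. ∎

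To state the bound for BPR latencies, define, for $\sigma\ge1$,

$$M_\sigma(\gamma)=\max_{0\le s\le1}(1-s)(1+s\gamma)^\sigma .$$

Differentiation shows that $M_\sigma(\gamma)=1$ for $\gamma\le1/\sigma$, and that

$$M_\sigma(\gamma)=\frac1{\sigma\gamma}\left(\frac{\sigma(1+\gamma)}{\sigma+1}\right)^{\sigma+1}\qquad(\gamma\ge1/\sigma).\tag{3}$$

On the latter range, $M_\sigma$ increases strictly to infinity. Hence $M_\sigma(\gamma)=1+1/(2\gamma)$ has a unique positive solution $\gamma_\sigma$. Let $R(\sigma)=1+1/(2\gamma_\sigma)$.

**Theorem 2.** *Under Assumption 1, the following hold for any number of parallel roads and vehicle types.*

*(a) For every $\gamma\in(0,1]$,*

$$V(\bar f)\le\frac1{2\gamma}\,J^*\bigl((1+\gamma)\bar f\bigr).$$

*(b) If the asymmetry is at most $k$, then $V(\bar f)\le kJ^*(\bar f)$.*

*(c) Let $\sigma\ge1$, and suppose $\varphi_i(cy)\le c^\sigma\varphi_i(y)$ for all $i$, $c\ge1$ and $y\ge0$. This holds for BPR latencies of degree at most $\sigma$. Then $V(\bar f)\le R(\sigma)J^*(\bar f)$. Moreover,*

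$$R(\sigma)\le1+\frac{\sigma}{2\ln(e\sigma/2)}\qquad\text{and}\qquad R(\sigma)<\alpha(\sigma).$$

*Proof.* By (1), it suffices to exhibit acyclic routings with these costs. In each part we start from an optimal routing $g$, discard the roads it leaves empty, and set $w_i=\ell_i(g)>0$. Then $\sum_iw_ix_i(g)=J(g)$.

(a) Let $g$ be optimal for $(1+\gamma)\bar f$, and take $f$ from Corollary 1. The routing $f/(1+\gamma)$ is acyclic, serves $\bar f$, and has loads at most those of $g$. Its cost is therefore at most

$$\frac1{1+\gamma}\sum_iw_ix_i(f)\le\frac{J(g)}{2\gamma}.$$

(b) Let $g$ be optimal for $\bar f$. For any cycle through $r$ roads, consider the map from the $r$-dimensional space $D$ above to the $r$ load changes. It is either singular or onto, so some nonzero $v\in D$ increases no load. Moving along $v$ deletes an edge and adds none. Repeating this step yields an acyclic $f$ with $y_i(f)\le y_i(g)$ for all $i$. No latency has increased, and

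$$x_i(f)\le\frac{y_i(f)}{\min_ja_i^j}\le\frac{y_i(g)}{\min_ja_i^j}\le k\,x_i(g).$$

(c) Let $g$ be optimal for $\bar f$, and take $g'$ from Lemma 1. Apply Lemma 2 to each cyclic component of $G(g')$, with $\beta=0$ and $\gamma=\gamma_\sigma$.

In case (i), road $i$ has latency at most $(1+s\gamma_\sigma)^\sigma w_i$. The social cost of the component is then at most $M_\sigma(\gamma_\sigma)W(g')=R(\sigma)W(g')$. In case (ii), its latency is at most $w_i$, and the cost is again at most $R(\sigma)W(g')$. An unchanged component costs at most $W(g')$. Summing over components gives a cost of at most $R(\sigma)J(g)$.

For the first estimate on $R$, let $u=\ln(e\sigma/2)>0$ and $\gamma=u/\sigma$. Then

$$M_\sigma(\gamma)\le\max_{s\in\mathbb R}(1-s)e^{us}=\frac{e^{u-1}}u=\frac1{2\gamma}.$$

Thus $\gamma_\sigma>\gamma$, which gives the estimate.

For the second, let $\hat\gamma=(\sigma+1)^{1+1/\sigma}/\sigma-1>1/\sigma$. Equation (3) gives $M_\sigma(\hat\gamma)=1+1/\hat\gamma=\alpha(\sigma)$. This exceeds $1+1/(2\hat\gamma)$, so $\gamma_\sigma<\hat\gamma$ and $R(\sigma)=M_\sigma(\gamma_\sigma)<\alpha(\sigma)$. ∎

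## IV. LIMITS OF TOLLING

We now show by example that no fixed tolls improve on parts (a) and (b) of Theorem 2, or on the leading term in part (c). We then examine the assumption that each road has a single load.

**Two roads and two types.** In the main example, type 2 has few vehicles but occupies so much space that it must be split between the roads. Acyclicity then prevents type 1 from splitting. Type 1 almost fits on the fast road, but must either overload it or move entirely to the slow road.

**Theorem 3.** *The following hold among instances with two roads, two types and BPR latencies.*

*(a) For every $\gamma\in(0,1]$, with unrestricted degree and asymmetry, the supremum of $V(\bar f)/J^*((1+\gamma)\bar f)$ is $1/(2\gamma)$.*

*(b) For every $k>1$, with unrestricted degree and asymmetry at most $k$, the supremum of $V(\bar f)/J^*(\bar f)$ is $k$.*

*(c) With degree at most $\sigma$ and unrestricted asymmetry, the supremum of $V(\bar f)/J^*(\bar f)$ is $(1/2+o(1))\,\sigma/\ln\sigma$ as $\sigma\to\infty$.*

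*Proof.* The upper bounds follow from Theorem 2. For the lower bounds, take $\sigma\ge3$ and $\delta,\eta\in(0,1)$, and put $b=\delta^{-1/\sigma}$. Let $\bar f=(1,\delta)$ and

$$
\begin{aligned}
y_1&=\eta f_1^1+(b/\delta)f_1^2, &\qquad \ell_1&=1+y_1^\sigma,\\
y_2&=f_2^1+(b/\delta)f_2^2, & \ell_2&=1/\sigma+y_2^\sigma .
\end{aligned}
$$

The asymmetry is $b/(\delta\eta)$. Type 1 occupies less space than type 2 on both roads.

In an acyclic routing, some type uses only one road. If type 2 does so, that road has load at least $b$, and type 2 incurs total latency at least $\delta b^\sigma=1$. If type 1 does so, its unit demand experiences latency at least $1$ on either road. By (1),

$$V(\bar f)\ge1.\tag{4}$$

For $\gamma\in[0,1)$, we construct a routing $g$ of $(1+\gamma)\bar f$. Put

$$p_1=(\ln\sigma)^{-1/\sigma},\qquad p_2=\sigma^{-1/\sigma},\qquad z=\frac{(1+\gamma)(1+b)-p_1-p_2}{1-\eta},$$

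and set

$$g_1^1=z,\qquad g_2^1=1+\gamma-z,\qquad g_1^2=\frac{\delta(p_1-\eta z)}b,\qquad g_2^2=(1+\gamma)\delta-g_1^2 .$$

Since $p_1,p_2<1<b$, we have $z>0$ and $g_1^2<\delta$. So $g$ is feasible provided that

$$z\le1+\gamma\qquad\text{and}\qquad\eta z\le p_1.\tag{5}$$

Substitution gives $y_1(g)=p_1$ and $y_2(g)=p_2$, so the latencies are $1+1/\ln\sigma$ and $2/\sigma$. The total demand is at most $4$. Hence, under (5),

$$J^*\bigl((1+\gamma)\bar f\bigr)\le(z+\delta)\Bigl(1+\frac1{\ln\sigma}\Bigr)+\frac8\sigma.\tag{6}$$

We now let $\sigma\to\infty$, so that $p_1,p_2\to1$.

(a) Fix $\gamma\in(0,1)$ and take $\delta=\eta=1/\sigma$. Then $b\to1$ and $z\to2\gamma<1+\gamma$, so (5) eventually holds. The right side of (6) tends to $2\gamma$, and (4) gives the claim.

For $\gamma=1$, use instead two roads with latencies $1+\varepsilon y_i$ and fixed weights and demands. As $\varepsilon\to0$, the cost of every routing tends uniformly to its total demand, so the ratio tends to $1/2$.

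(b) Take $\gamma=0$. Fix $\delta\in(1/k,1)$, and fix $\eta<1$ with $\delta\eta>1/k$. Then $b\to1$, so the asymmetry is eventually below $k$. Also $z\to0$, so (5) eventually holds and the right side of (6) tends to $\delta$. Letting $\delta$ decrease to $1/k$ gives the claim.

(c) Take $\gamma=0$ and $\delta=\eta=1/\sigma$. Both $b-1$ and $1-p_2$ equal $(1+o(1))\ln\sigma/\sigma$, while $0<1-p_1\le\ln\ln\sigma/\sigma$. Hence $z=(2+o(1))\ln\sigma/\sigma$. Condition (5) eventually holds, and (6) gives

$$J^*(\bar f)\le(2+o(1))\frac{\ln\sigma}{\sigma}.$$

Together with (4), this completes the proof. ∎

Taking $\gamma=1/2$ in Theorem 2(a) and $\gamma<1/2$ in Theorem 3(a) gives the following.

**Corollary 2.** *The least $c$ such that $V(\bar f)\le J^*(c\bar f)$ for all parallel-road instances satisfying Assumption 1 is $3/2$.*

These lower bounds survive two changes to the rules. First, the planner may add any continuous flow-dependent toll that is common to all types on a road. Such a toll cancels around a cycle in Theorem 1(b), just as latency does. Second, suppose the fixed tolls are subject to an arbitrarily small random error with a density. Then, almost surely, every equilibrium is acyclic, and the lower bounds apply even to the best equilibrium.

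**Roads with several segments.** Suppose each road consists of $d$ segments in series, and headways may differ between segments:

$$\ell_i(f)=\sum_{e=1}^d\varphi_{i,e}\bigl(y_{i,e}(f)\bigr).$$

Each segment satisfies Assumption 1 with its own weights. Theorem 1 still applies, but no demand multiple independent of $d$ suffices.

**Theorem 4.** *On parallel roads with $d$ segments each,*

$$V(\bar f)\le\frac1{2\gamma}J^*\bigl((d+\gamma)\bar f\bigr)\qquad(0<\gamma\le d).$$

*For $0<\gamma<1$, the factor $1/(2\gamma)$ cannot be replaced by any number below $1/((d+1)\gamma)$. Hence the least demand multiple that matches the optimum on all such instances lies in $[d+\frac1{d+1},\,d+\frac12]$.*

*Proof.* Let $g$ be optimal for $(d+\gamma)\bar f$, and discard its empty roads. Give road $i$ the single load

$$y_i(f)=\sum_{e=1}^d\frac{y_{i,e}(f)}{y_{i,e}(g)},$$

so that $y_i(g)=d$. Apply Corollary 1 with parameter $\gamma/d$ and $w_i=\ell_i(g)$. It gives an acyclic $f$ with

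$$y_i(f)\le d+\gamma,\qquad \sum_iw_ix_i(f)\le\frac{d+\gamma}{2\gamma}J(g).$$

The routing $f/(d+\gamma)$ serves $\bar f$ and loads no segment more than $g$ does. It therefore costs at most $J(g)/(2\gamma)$.

For the lower bound, index both roads and types by $0,\dots,d$, and let $\sigma\ge1$. Type $0$ has demand $1$, and every other type has demand $1/\sigma$. Write $F_i^j=f_i^j/\bar f^j$. Segment $e\in\{1,\dots,d\}$ of road $i$ has load

$$y_{i,e}=F_i^e+\mathbf 1_{\{i=e\}}F_i^0+\frac1\sigma\sum_jF_i^j$$

and latency $\sigma y_{i,e}^\sigma$. One segment of road $0$ has an additional free-flow time of $1$.

A forest on these $2d+2$ nodes has at most $2d+1$ edges, so some type uses a single road. If it is a type $e\ge1$, segment $e$ of that road has latency at least $\sigma$. If it is type $0$, its road has latency at least $1$. In either case the cost is at least $1$, so $V(\bar f)\ge1$.

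Fix $\gamma'\in(\gamma,1)$. For $j\ge1$, set $F_j^j=\gamma'$ and $F_i^j=1$ for all $i\ne j$. Set $F_0^0=(d+1)\gamma'$ and $F_i^0=1-\gamma'$ for $i\ge1$. This routes $(d+\gamma')\bar f$, with every segment load equal to $1+O(1/\sigma)$.

Scale this routing by $(d+\gamma)/(d+\gamma')<1$, so that it serves $(d+\gamma)\bar f$. As $\sigma\to\infty$, every term $\sigma y_{i,e}^\sigma$ tends to zero, and only the free-flow time of road $0$ remains. Thus

$$J^*\bigl((d+\gamma)\bar f\bigr)\le(d+1)\gamma'+o(1).$$

Letting $\gamma'$ decrease to $\gamma$ proves the lower bound. ∎

## V. NUMERICAL EXAMPLE

A loss already occurs at the customary exponent $4$. Take demands $\bar f^1=1$ and $\bar f^2=0.001$, with

$$\ell_1=1+2\,(0.001f_1^1+1000f_1^2)^4,\qquad \ell_2=(f_2^1+600f_2^2)^4 .$$

Sending $55\%$ of type 1 and half of type 2 along road 1 costs less than $0.763$.

Table I bounds the cost of every acyclic routing by counting only the latency of type 1. Here $s=f_2^1\in[0,1]$. The expression in the third row is minimized at $s=0.6^{1/4}$. The expression in the fourth row is convex, and its tangent at $s=0.23$ gives the stated bound.

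**Table I. Acyclic routings in the example**

| Restriction | Lower bound on social cost |
|---|---|
| Type 1 uses only road 1 | $1$ |
| Type 1 uses only road 2 | $1$ |
| Type 2 uses only road 1 | $3(1-s)+s^5\ge0.887$ |
| Type 2 uses only road 2 | $1-s+s(s+0.6)^4\ge0.879$ |

Every choice of fixed tolls therefore leaves an equilibrium more than $15\%$ above the optimum.

In the other direction, (3) gives $M_4(5/7)<1.7=1+1/(2\cdot\frac57)$, so $R(4)<1.7$. On any parallel roads with BPR latencies of degree at most $4$, suitable tolls keep the equilibrium within a factor $1.7$ of the optimum, whatever the number of types and their headways. For comparison, the untolled single-type price of anarchy is $\alpha(4)\approx2.15$.

## VI. CONCLUSION

On parallel roads, fixed tolls can guarantee exactly the cost of the best acyclic routing. For affine latencies this is the optimum, by [1]. For general increasing functions of a single weighted load, matching the optimum takes a demand multiple of exactly $3/2$. For BPR latencies, the worst ratio at equal demand is asymptotically half the classical price of anarchy. Two gaps remain: the exact ratio for each fixed exponent $\sigma>1$, and the exact demand multiple for roads with $d\ge2$ segments.

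## REFERENCES

[1] D. A. Lazar and R. Pedarsani, "Optimal tolling for multitype mixed autonomous traffic networks," arXiv:2009.00198, 2020.

[2] S. C. Dafermos, "Toll patterns for multiclass-user transportation networks," *Transportation Science*, 1973.

[3] D. A. Lazar, S. Coogan, and R. Pedarsani, "Optimal tolling for heterogeneous traffic networks with mixed autonomy," in *IEEE Conference on Decision and Control*, 2019. arXiv:1909.11819.

[4] D. A. Lazar and R. Pedarsani, "The role of differentiation in tolling of traffic networks with mixed autonomy," arXiv:2103.13553, 2021.

[5] N. Mehr and R. Horowitz, "Pricing traffic networks with mixed vehicle autonomy," in *American Control Conference*, 2019. arXiv:1904.01226.

[6] D. A. Lazar, S. Coogan, and R. Pedarsani, "Routing for traffic networks with mixed autonomy," arXiv:1809.01283, 2018.

[7] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *Journal of the ACM*, 2002.

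[8] T. Roughgarden, "The price of anarchy is independent of the network topology," *Journal of Computer and System Sciences*, 2003.

[9] I. Milchtaich, "Generic uniqueness of equilibrium in large crowding games," *Mathematics of Operations Research*, 2000.

[10] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Mathematical Programming*, 1990.

[11] F. Sandomirskiy and E. Segal-Halevi, "Efficient fair division with minimal sharing," arXiv:1908.01669, version of September 2020.

[12] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Mathematical Programming*, 1993.

[13] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Mathematica*, 1966.
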